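# Optimal Projection Directions for Strongly Convex Total Variation Tomography in 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the strong convexity parameter of total variation regularized 3D parallel-beam tomography depends on the projection directions. The object has $n_1\times n_2\times n_3$ voxels, with $n_1\le n_2\le n_3$ growing in fixed proportions, and its projections are band-limited to the Nyquist cube of the grid. We prove that every set of at most $(1-\epsilon)\,n_1(2+\log(n_2/n_1))$ directions on the sphere gives an exponentially small parameter. Coplanar directions attain this threshold, so leaving the plane cannot lower it. Directions spread evenly over the sphere are strictly worse: for a cube of side $n$, their threshold is $3\pi n/(2\sqrt2)\approx3.33\,n$ instead of $2n$. For such directions we also determine the limiting fraction of exponentially small eigenvalues.

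## 1 Introduction

Tomographic reconstruction in three dimensions leads to optimization problems so large that they are usually solved by first-order methods. The guaranteed speed of these methods is governed by the ratio $Q=L/\mu$ between the Lipschitz constant of the gradient and the strong convexity parameter. For least squares with smoothed total variation (TV) regularization, $\mu$ is the smallest eigenvalue of $A^TA$, where $A$ is the projection operator. It is therefore fixed by the scan geometry.

Many criteria for the number of projections are available. They include the rule of Crowther, DeRosier and Klug for rotation about one axis [2], Logan's uncertainty principle [3], and the analyses by Louis [4] and Maass [5] of *ghosts*, objects whose projections vanish. For lattice directions the ghosts are known exactly [6, 7]. An $n\times n$ image can be recovered from about $2n$ equally sloped, or linogram, directions [8–10], and condition numbers of 2D fan-beam matrices are studied numerically in [11]. There are also general results on sampling band-limited functions along surfaces [12, 13].

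To our knowledge, none of this work determines how few directions suffice for a stable reconstruction when they may be placed anywhere on the sphere. In 2D, each projection supplies a line in Fourier space, and these lines meet only at the origin. In 3D, each projection supplies a plane, and planes of many orientations pass near the same frequency. The best arrangement therefore cannot be found one frequency at a time. Counting unknowns is also insufficient. The projection of an $n\times n\times n$ image along a main diagonal has space–bandwidth product $9n^2/4$, which leaves room for as few as $4n/9$ directions.

Jensen, Jørgensen, Hansen and Jensen [1] tested their implementation of Nesterov's method on a 3D problem whose directions are spread over the sphere, with the aim of reducing redundancy between views. This paper asks whether such spreading improves $\mu$, and whether any arrangement in space can do better than rotation about one axis.

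We answer both questions for projections band-limited to the Nyquist cube. To leading order, no arrangement avoids exponential ill-conditioning with fewer directions than the best coplanar one. Even spreading needs at least 20% more directions for every box, about 67% more for a cube, and an unbounded factor more for thin slabs. Below its threshold, the fraction of exponentially small eigenvalues is given by an explicit integral.

Our bound for arbitrary directions starts from the maximum of a product of linear forms, an idea taken from the polynomial proofs of plank theorems [14–16]. We weight the product by the potential of a specially chosen random plane, and turn the maximum into a large space of near-ghosts. The converse estimates use two standard devices: Jensen's formula along lines, and a passage from the maximum norm to the $L^2$ norm; see [13, 17].

Section 2 describes the reconstruction problem. Sections 3 and 4 introduce potentials and sampling inequalities. Arbitrary directions are treated in Section 5 and evenly distributed directions in Section 6. Two longer proofs are given in the appendices.

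We use the following notation. The coordinate vectors are $e_1,e_2,e_3$, area measure is $d\sigma$, and the dot product on $\mathbb C^3$ is bilinear. We write $|\cdot|$ for Euclidean length and for volume. Asymptotic statements refer to $n\to\infty$. Positive constants $\gamma$, and constants implied by $\mathcal O$, are independent of $n$.

## 2 The Band-Limited Tomography Problem

Fix $a=(a_1,a_2,a_3)$ with $0<a_1\le a_2\le a_3$, and let $n_k/n\to a_k$. The object consists of $N=n_1n_2n_3$ unit voxels with values $x_j$, where $j\in\mathbb Z^3$ and $-n_k/2\le j_k<n_k/2$. Its Fourier transform has squared modulus $w|X|^2$, with
$$
X(\xi)=\sum_jx_je^{-2\pi \mathrm i\,j\cdot\xi},\qquad w(\xi)=\prod_{k=1}^3\Big(\frac{\sin\pi\xi_k}{\pi\xi_k}\Big)^2 .
$$
On the Nyquist cube $C=[-\frac12,\frac12]^3$ we have $(2/\pi)^6\le w\le1$.

A *design* $\Theta$ is a list of $K\ge1$ unit vectors. By the Fourier slice theorem, the projection along $\theta$ is equivalent to the restriction of the Fourier transform to $\theta^\perp$. We keep the frequencies in $C$, so that
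$$
\|Ax\|_2^2=\sum_{\theta\in\Theta}\int_{\theta^\perp\cap C}w\,|X|^2\,d\sigma . \tag{2.1}
$$
The matrix $A^TA$ is real and symmetric, so complex $x$ may be used in the min–max principle. As in [1], the objective is
$$
\phi(x)=\tfrac12\|Ax-\hat b\|_2^2+\alpha T_\tau(x),
$$
where $\hat b$ is the data and $T_\tau$ is the discrete TV function with Huber parameter $\tau$.

**Lemma 2.1.** *The largest strong convexity parameter of $\phi$ on $\mathbb R^N$ is $\mu=\lambda_{\min}(A^TA)$. If $K=\mathcal O(n)$, the smallest Lipschitz constant of $\nabla\phi$ satisfies $\gamma\le L\le\mathcal O(n^2)+12\alpha/\tau$.*

*Proof.* By [1, Section 3], this $\mu$ is valid and $L\le\|A\|_2^2+12\alpha/\tau$. Since $T_\tau$ grows at most linearly, $\phi(tx)/t^2\to\frac12\|Ax\|_2^2$ as $t\to\infty$. Hence $\mu$ cannot be increased, and $L\ge\|A\|_2^2$.

Every central section of $C$ has area between $\pi/4$ and $3\pi/4$, so the diagonal of $A^TA$ is bounded below. The Cauchy–Schwarz inequality along each ray gives $\|A\|_2^2=\mathcal O(Kn)$. □

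**Remark 2.1.** The matrix in [1] samples unfiltered projections along finitely many rays. Model (2.1) removes the detector sampling and the spectral replicas outside $C$ that the voxel faces create. Our lower bounds on $\mu$ remain true for complete unfiltered projections. Our upper bounds remain true if the filtered projections are sampled at polynomially many points. We make no threshold claim for the ray matrix of [1] itself.

For $b\in(0,\infty)^3$, let $\Pi(b)$ be the space of 1-periodic trigonometric polynomials with frequencies $|j_k|\le b_kn/2$. A scalar in the argument stands for a constant vector. For large $n$, every element of $\Pi(a-\epsilon)$ is the polynomial $X$ of an image. Put
$$
\Sigma=C\cap\bigcup_{\theta\in\Theta}\theta^\perp,\qquad \|X\|_\Sigma=\max_\Sigma|X|,\qquad \|X\|=\|X\|_{L^2(C)} .
$$
For images we then have
$$
\|X\|=\|x\|_2,\qquad \|X\|_\infty\le\sqrt N\,\|X\|,\qquad \|Ax\|_2^2\le3K\|X\|_\Sigma^2 . \tag{2.2}
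$$

## 3 Potentials and Crossing Densities

We compare the planes of a design with a random plane $\omega^\perp$.

**Definition 3.1.** Let $f\in C_c^\infty(\mathbb R^3)$ be a probability density. The *potentials* of $\Theta$ and $f$ at $\zeta\in\mathbb C^3$ are
$$
U(\zeta)=\frac1K\sum_{\theta\in\Theta}\log|\theta\cdot\zeta|,\qquad V(\zeta)=\int\log|\omega\cdot\zeta|\,f(\omega)\,d\omega .
$$
The *crossing densities* of $f$ at a real point $\xi\ne0$ are
$$
\rho(\xi,v)=\frac1{|\xi|}\int_{\xi^\perp}|\omega\cdot v|\,f(\omega)\,d\sigma(\omega),\qquad \rho_k(\xi)=\rho(\xi,e_k). \tag{3.1}
$$

Thus $\rho_k(\xi)$ is the probability per unit length that $\omega^\perp$ crosses a short segment at $\xi$ parallel to $e_k$. It is homogeneous of degree $-1$. If $\xi_h\ne0$, we can parametrize $\xi^\perp$ by the two coordinates $\omega'$ other than $\omega_h$, and then
$$
d\sigma/|\xi|=d\omega'/|\xi_h| . \tag{3.2}
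$$

**Lemma 3.1.** *On $\mathbb R^3\setminus\{0\}$, the function $V$ is smooth and $\rho$ is continuous. Moreover,*
$$
\lim_{s\downarrow0}\frac{V(\xi+\mathrm isv)-V(\xi)}s=\pi\rho(\xi,v),
$$
*uniformly for real unit vectors $v$ and for $\xi$ in compact subsets of $\mathbb R^3\setminus\{0\}$.*

*Proof.* Work near a point with $\xi_h\ne0$. Replacing the integration variable $\omega_h$ by $\omega\cdot\xi$ moves all dependence on $\xi$ into smooth factors, so $V$ is smooth. The substitution $\omega\cdot\xi=su$ turns the quotient into
$$
\frac1{2|\xi_h|}\iint\log\Big(1+\frac{(\omega\cdot v)^2}{u^2}\Big)f(\omega)\,du\,d\omega' .
$$
If $f$ is supported in $|\omega|\le R$, the integrand is dominated by $\|f\|_\infty\log(1+R^2/u^2)\,1_{|\omega'|\le R}$. The integral is therefore jointly continuous in $(\xi,v,s)$, including at $s=0$. Its value there follows from (3.2) and $\int_{\mathbb R}\log(1+t^2/u^2)\,du=2\pi|t|$. □

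On $\mathbb R^3\setminus\{0\}$, the function $U-V$ is upper semicontinuous and homogeneous of degree zero. It attains a finite maximum $m$. We define the *gap*
$$
g=m+V-U .
$$

**Lemma 3.2.** *For real vectors $\xi,v$, not both zero,*
$$
g(\xi+\mathrm iv)=\int_{\mathbb R}g(\xi+tv)\,\frac{dt}{\pi(1+t^2)}\ \ge0 .
$$

*Proof.* For real $p,q$, the Poisson formula reads $\log|p+\mathrm iq|=\int\log|p+tq|\,dt/(\pi(1+t^2))$. Averaging over $\theta$ and over $\omega$ gives the identity for $U$ and for $V$. The integrand is nonnegative by the choice of $m$. □

The next result shows that, where the gap is small, a polynomial with about $K\rho_k$ frequencies along axis $k$ can nearly vanish on all the planes.

**Lemma 3.3.** *Fix $f$, numbers $c,\epsilon>0$, and a compact set $E\subset\operatorname{int}C\setminus\{0\}$. There are $\gamma,B>0$ such that the following holds for all large $n$, all designs with $K\le cn$, and all $\xi_0\in E$. With $b_k=c\rho_k(\xi_0)+\epsilon$, some $X_0\in\Pi(b)$ satisfies*
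$$
\|X_0\|_\infty\le2,\qquad \|X_0\|_\Sigma\le e^{-\gamma n},
$$
$$
|X_0(\xi)|\ge e^{-Kg(\xi)-Bn|\xi-\xi_0|^2}-e^{-\gamma n}\qquad(\xi\in E). \tag{3.3}
$$

*Proof.* See Appendix A. □

## 4 Some Basic Sampling Inequalities

We use Bernstein's inequalities. For $G\in\Pi(b)$ and real $\xi,s$,
$$
|\partial_kG(\xi)|\le\pi b_kn\|G\|_\infty,\qquad |G(\xi+\mathrm ise_k)|\le e^{\pi b_kn|s|}\|G\|_\infty . \tag{4.1}
$$

**Lemma 4.1.** *Fix $b$. Every $G\in\Pi(b)$ satisfies*
$$
\|G\|_\Sigma^4\le\mathcal O(n^2)\,\|G\|_\infty^2\sum_{\theta\in\Theta}\int_{\theta^\perp\cap C}|G|^2\,d\sigma . \tag{4.2}
$$
*If $b_k>a_k$ for all $k$, and $\|G\|_\Sigma\ge\eta\|G\|_\infty$ for all $G\in\Pi(b)$, then $\mu\ge\gamma\eta^4n$ for large $n$.*

*Proof.* Let $\|G\|_\Sigma$ be attained at $\xi\in\theta^\perp\cap C$. Shrink this convex section towards $\xi$ by the factor $\gamma\|G\|_\Sigma/(n\|G\|_\infty)$. For small $\gamma$, (4.1) gives $|G|\ge\frac12\|G\|_\Sigma$ on the shrunken copy. Integrating over the copy proves (4.2).

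Next, choose $0<\epsilon<\min_k(b_k-a_k)$. Let $h\in\Pi(\epsilon)$ be the Dirichlet kernel normalized by $h(0)=1$, so that $\|h\|^2=\mathcal O(n^{-3})$. For an image $x$, apply (4.2) to $G=Xh(\cdot-y)\in\Pi(b)$. Since $|X(y)|\le\|G\|_\infty$,
$$
\eta^4|X(y)|^2\le\mathcal O(n^2)\sum_\theta\int_{\theta^\perp\cap C}|X(\xi)|^2|h(\xi-y)|^2\,d\sigma(\xi).
$$
Integration over $y\in C$ gives $\eta^4\|x\|_2^2\le\mathcal O(n^{-1})\|Ax\|_2^2$. □

**Lemma 4.2.** *Fix $b$, an axis $k$, and a number $b'>b_k$. There is a constant $H$ with the following property. Let $M\ge1$ and $0<\Delta\le1/n$. Let $S\subset\mathbb R$ have mutual distances at least $\Delta$, and suppose that*
$$
\#(S\cap[-t,t])\ge2b'nt-M\qquad(0\le t\le HM/n). \tag{4.3}
$$
*If $G\in\Pi(b)$ has $\|G\|_\infty\le1$ and $|G(\xi+te_k)|\le\big(n\Delta/(HM)\big)^{HM}$ for all $t\in S$, then $|G(\xi)|\le e^{-M}$.*

*Proof.* Choose $H_0\ge1$ with $2b'(H_0-1)-2b_kH_0-\log H_0\ge3$. Put $H=\max\{4H_0,\,2b'H_0+3\}$ and $R=H_0M/n$. Keep only the $\lceil2b'H_0M\rceil$ points of $S\cap[-R,R]$ nearest to zero, or all of them if there are fewer. Their counting function $Z(t)$ still satisfies (4.3) for $t\le R$.

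Let $q$ be the Lagrange interpolant of $p(z)=G(\xi+ze_k)$ at these points. For $|z|\le R$,
$$
|q(z)|\le(4R/\Delta)^{Z(R)}\max_S|p|\le e^{-2M}.
$$
Hence $|p-q|\le2e^{\pi b_kn|\operatorname{Im}z|}$ on this disc. Jensen's formula gives
$$
\begin{aligned}
\log|p(0)-q(0)|&\le\log2+2b_knR-\int_{M/n}^R\frac{Z(t)}t\,dt\\
&\le\log2+M\big(2b_kH_0-2b'(H_0-1)+\log H_0\big)\le-2M .
\end{aligned}
$$
Thus $|p(0)|\le2e^{-2M}\le e^{-M}$. □

## 5 The Smallest Number of Projections

Define
$$
r=a_1/a_2,\qquad c^\star=a_1\big(2+\log(a_2/a_1)\big).
$$
By Lemma 3.3, near-ghosts fit in the grid if $c\rho_k<a_k$ for all $k$ at a point where the gap vanishes. The design decides on which ray this point lies. We therefore need one random plane whose crossing densities are small along all three axes on every ray.

**Lemma 5.1.** *For each $\epsilon_0\in(0,1)$ there is a probability density $f\in C_c^\infty(\mathbb R^3)$ such that*
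$$
c^\star\rho_k(\xi)\le\frac{a_k}{2(1-\epsilon_0)\|\xi\|_\infty}\qquad(\xi\ne0,\ k=1,2,3).
$$

*Proof.* Put
$$
p(u)=\begin{cases}a_2,&|u|\le r,\\ a_1/(2|u|),&r<|u|\le1,\\0,&|u|>1.\end{cases}
$$
This function is even and nonincreasing in $|u|$, and
$$
\int p=c^\star,\qquad\int|u|\,p(u)\,du=a_1,\qquad\frac1y\int_0^yu\,p(u)\,du\le\frac{a_1}2\quad(y>0). \tag{5.1}
$$
Also $c^\star\le a_1+a_2\le2a_2$, because $\log t\le t-1$.

Let $\omega_1,\omega_2,\omega_3$ be independent, with $\omega_1$ having density $p/c^\star$ and $\omega_2,\omega_3$ uniform on $[-1,1]$. Define $\rho_k^0$ by (3.1) for their joint density. We claim that, when $\|\xi\|_\infty=1$,
$$
c^\star\rho_1^0\le a_1/2,\qquad c^\star\rho_2^0\le a_2/2,\qquad c^\star\rho_3^0\le a_2/2 . \tag{5.2}
$$
We use the theorems of Wintner and Khintchine [18]: a sum of independent symmetric unimodal variables is symmetric unimodal, and its law is therefore a mixture of uniform laws on intervals $[-y,y]$, $y\ge0$.

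If $|\xi_1|=1$, let $Y=\xi_2\omega_2+\xi_3\omega_3$. By (3.2) and (5.1),
$$
c^\star\rho_1^0=\mathbb E\big[|Y|p(Y)\big]\le\frac{a_1}2,\qquad c^\star\rho_k^0=\mathbb E\big[|\omega_k|p(Y)\big]\le\frac{a_2}2\quad(k=2,3).
$$
If $|\xi_2|=1$, let $Y=\xi_1\omega_1+\xi_3\omega_3$. Then
$$
\rho_1^0\le\tfrac12\mathbb E|\omega_1|=\frac{a_1}{2c^\star},\qquad\rho_2^0=\tfrac12\mathbb E\big[|Y|1_{|Y|\le1}\big]\le\tfrac14,\qquad\rho_3^0\le\tfrac12\mathbb E|\omega_3|=\tfrac14 .
$$
The middle bound holds for every symmetric uniform law, and hence for $Y$. The case $|\xi_3|=1$ is the same with indices exchanged. Since $c^\star/4\le a_2/2$, this proves (5.2).

To obtain smoothness, replace $\omega_k$ by $\lambda_k\omega_k$, where the $\lambda_k$ are further independent variables with a smooth density supported in $(1-\epsilon_0,1)$. Each new marginal density is constant near zero, and is smooth elsewhere because it is a multiplicative convolution with a smooth function. A change of variables in (3.1) gives
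$$
\rho_k(\xi)=\mathbb E\big[\lambda_k\,\rho_k^0(\lambda_1\xi_1,\lambda_2\xi_2,\lambda_3\xi_3)\big].
$$
The result follows from (5.2), homogeneity, and $a_2\le a_3$. □

For a cubic grid, the vector $\omega$ before smoothing is simply uniform in $[-1,1]^3$. We can now state the main result.

**Theorem 5.1.** *For each $c<c^\star$ there is $\gamma>0$ such that, for all large $n$ and every design with $K\le cn$, at least $\gamma N$ eigenvalues of $A^TA$ are at most $e^{-\gamma n}$. In particular, $Q$ is exponentially large for all $\alpha$ and $\tau$.*

*Proof.* Choose $\epsilon_0$ with $(1-\epsilon_0)^2>c/c^\star$, and take $f$ from Lemma 5.1. For some $\epsilon>0$, we have $c\rho_k\le a_k-3\epsilon$ for all $k$ on the surface $\|\xi\|_\infty=(1-\epsilon_0)/2$. By homogeneity, this surface contains a point $\xi_0$ with $g(\xi_0)=0$.

Let $E\subset\operatorname{int}C\setminus\{0\}$ be a compact neighborhood of the surface. Lemma 3.3 supplies $X_0\in\Pi(a-2\epsilon)$ and constants $\gamma,B$.

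For every real unit vector $v$ we have $U(\xi_0+\mathrm isv)\ge U(\xi_0)$. Lemmas 3.1 and 3.2 therefore give, for small $s$,
$$
\int g(\xi_0+stv)\frac{dt}{\pi(1+t^2)}\le V(\xi_0+\mathrm isv)-V(\xi_0)=\mathcal O(s),
$$
uniformly over designs. Since $g\ge0$, averaging over $v$ shows that $g$ has mean $\mathcal O(s)$ on the ball of radius $s$ about $\xi_0$. Thus $g=\mathcal O(s)$ on a subset $S$ with half the volume of the ball. By (3.3), we can fix $s$ so small that $|X_0|\ge e^{-\gamma n/2}$ on $S$ for large $n$.

The form $Y\mapsto\int_S|Y|^2$ on $\Pi(\epsilon)$ has eigenvalues in $[0,1]$ with mean $|S|$. Hence a fraction at least $|S|/2$ of them are at least $|S|/2$. For $Y$ in the span of the corresponding eigenvectors, $X_0Y\in\Pi(a-\epsilon)$ and
$$
\|X_0Y\|^2\ge\tfrac12|S|e^{-\gamma n}\|Y\|^2,\qquad\|X_0Y\|_\Sigma^2\le Ne^{-2\gamma n}\|Y\|^2 .
$$
These products form a space whose dimension is at least a fixed fraction of $N$. By (2.2) and the min–max principle, the theorem holds after decreasing $\gamma$. □

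To show that $c^\star$ is sharp, consider the probability density
$$
\psi(t)=\frac1{2c^\star}\min\Big\{a_2,\frac{a_1}{|t|},\frac{a_1}{t^2}\Big\}.
$$
Define the *coplanar design* by
$$
\theta_q\parallel(t_q,-1,0),\qquad\int_{-\infty}^{t_q}\psi=\frac{q-\frac12}K,\qquad q=1,\dots,K .
$$
For $a_1=a_2$ this is the classical linogram design [8–10]. Its adequacy is to be expected, and we prove the form that we need.

**Theorem 5.2.** *If $K/n\to c>c^\star$, the coplanar design has $\mu\ge\gamma n$ for large $n$. Consequently $Q=\mathcal O\big(n+\alpha/(\tau n)\big)$.*

*Proof.* With $t=\xi_2/\xi_1$, put $\rho_1=|t|\psi(t)/|\xi_1|$ and $\rho_2=\psi(t)/|\xi_1|$. These functions extend continuously to all points off the $\xi_3$-axis. They are even in each coordinate, so they remain continuous when opposite faces of $C$ are identified. On $C$ we have $c^\star\rho_2\ge a_2$ if $|t|\le r$, and $c^\star\rho_1\ge a_1$ if $|t|\ge r$.

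Fix $1<\lambda<\lambda'<\lambda''<c/c^\star$. Let $G\in\Pi(\lambda a)$ have $\|G\|_\infty=|G(\xi)|=1$, with $\xi\in C$. By Lemma 4.1, it suffices to bound $\|G\|_\Sigma$ below by a constant.

Since $(1+t^2)\psi(t)$ is bounded below, neighboring planes enclose angles $\mathcal O(1/n)$. If $\xi$ lies within $\delta$ of the axis, its distance to $\Sigma$ is thus $\mathcal O(\delta/n)$. For a small fixed $\delta$, (4.1) gives $\|G\|_\Sigma\ge\frac12$.

Otherwise, uniform continuity provides a fixed $\delta'\in(0,\delta/2)$ and an index $k$ such that $c\rho_k\ge\lambda''a_k$ at the points $\xi+ue_k$, $|u|\le\delta'$, taken modulo $\mathbb Z^3$. These points form at most two segments of one line in $C$.

The slopes along a subsegment $I$ have $\psi$-mass $\int_I\rho_k$, and cyclically consecutive $t_q$ enclose mass $1/K$. Hence $I$ contains at least $K\int_I\rho_k-1$ crossings, at mutual distances at least $\gamma/n$. Deleting one crossing preserves this separation across the identified faces. Thus (4.3) holds with $b'=\lambda'a_k$ and $M=3$. Since $|G(\xi)|>e^{-3}$, Lemma 4.2 gives the required bound. □

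## 6 Directions Distributed Over the Sphere

We now consider the choice that motivated our question.

**Definition 6.1.** A sequence of designs with $K/n\to c\in(0,\infty)$ is *evenly distributed* if $\frac1{2K}\sum_\theta(\delta_\theta+\delta_{-\theta})$ converges weakly to normalized area on the sphere. It is *regular* if, in addition, there are constants $\kappa>0$ and $\kappa'<1$, and numbers $1\le M\le n^{\kappa'}$, such that:

- **(R1)** Any two members of a design satisfy $|\theta\times\theta'|\ge n^{-\kappa}$.
- **(R2)** For each fixed $\beta<1$, any two nonzero vectors at angle $\varphi<\pi$ are strictly separated by at least $\beta K\varphi/\pi-\mathcal O(M)$ of the planes $\theta^\perp$.

**Remark 6.1.** Independent uniform directions are almost surely regular, with $\kappa=3$ and $M=\log n$. Condition (R1) follows from a union bound. For (R2), the sets of separating directions have probability $y=\varphi/\pi$ and form a class of finite VC dimension. Vapnik's relative deviation inequality [19] says that all their empirical frequencies are at least $y-u\sqrt y$, except with probability $K^{\mathcal O(1)}e^{-Ku^2/4}$. Take $Ku^2$ to be a large multiple of $\log n$, and use $u\sqrt y\le(1-\beta)y+u^2/(4(1-\beta))$.

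For a radial density $f$, formula (3.1) gives
$$
\rho_k(\xi)=\frac{\sqrt{|\xi|^2-\xi_k^2}}{\pi|\xi|^2}. \tag{6.1}
$$
With these densities, define
$$
\Gamma(c)=\int_C\prod_{k=1}^3\Big(1-\frac{c\rho_k(\xi)}{a_k}\Big)_+d\xi,\qquad c^\circ=\max_{\xi\in C\setminus\{0\}}\ \min_k\frac{a_k}{\rho_k(\xi)} .
$$
Then $\Gamma(c)>0$ exactly when $c<c^\circ$. Let $\mathcal N(\gamma)$ be the number of eigenvalues of $A^TA$ that are at most $e^{-\gamma n}$.

**Theorem 6.1.** *Consider evenly distributed designs with $K/n\to c$.*

*(a) We have $\lim_{\gamma\downarrow0}\liminf_n\mathcal N(\gamma)/N\ge\Gamma(c)$. In particular, $\mu$ is exponentially small if $c<c^\circ$.*

*(b) If the designs are regular, then $\limsup_n\mathcal N(\gamma)/N\le\Gamma(c)$ for every $\gamma>0$.*

*(c) If the designs are regular and $c>c^\circ$, then $\mu\ge n^{-\mathcal O(M)}=e^{-o(n)}$.*

*Proof.* See Appendix B. □

The integrand of $\Gamma$ is a frequency-dependent counterpart of the product formula for the number of ghosts of lattice directions [6, 7].

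For the cube $a=(1,1,1)$, choosing the smallest coordinate of $\xi$ shows that $\min_k1/\rho_k\le\pi\sqrt{3/2}\,|\xi|$. Equality holds at the corners of $C$, and so
$$
c^\circ=\frac{3\pi}{2\sqrt2}\approx3.33,\qquad c^\star=2 .
$$
For comparison, the larger test problem in [1] has $K/n=37/43$, well below both values.

For a general box, evaluation at a corner and at $\xi=e_1/2$ gives
$$
c^\circ\ge\max\Big\{\frac{3\pi}{2\sqrt2}\,a_1,\ \frac\pi2\,a_2\Big\}>1.2\,c^\star .
$$
The last inequality follows because the ratio of the maximum to $c^\star$ is smallest at $a_2/a_1=3/\sqrt2$, where it exceeds $1.21$. The same bound shows that $c^\circ/c^\star\to\infty$ as $a_2/a_1\to\infty$.

## 7 Conclusion

We determined, to leading order, the smallest number of band-limited parallel projections for which the 3D TV objective is not exponentially ill-conditioned. Although the directions may range over the whole sphere, the minimum is attained by rotation about a longest axis of the box. Evenly distributed directions have a strictly larger threshold. For a cube and any fixed ratio $K/n$ between $2$ and $3\pi/(2\sqrt2)$, they leave a positive fraction of the spectrum exponentially small, while the same number of coplanar directions gives $\mu\ge\gamma n$.

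These results concern the global parameter $\mu$. They leave open how the directions affect the local curvature at the minimizer, which the method of [1] can exploit, and how much the replicas outside the Nyquist cube contribute to an unfiltered ray matrix.

## Appendix A: Construction of the Near-Ghosts

Here we prove Lemma 3.3. All constants are uniform in $\xi_0\in E$ and in the design.

Put $\bar\rho_k=\rho_k(\xi_0)+\epsilon/(4c)$. By Lemma 3.1, there is $\delta>0$, smaller than the distance from $E$ to $\{0\}\cup\partial C$, such that
$$
V(\xi\pm\mathrm ise_k)\le V(\xi)+\pi s\bar\rho_k\qquad(|\xi-\xi_0|\le\delta,\ 0\le s\le\delta).
$$
Let $\ell(\zeta)=V(\xi_0)+\nabla V(\xi_0)\cdot(\zeta-\xi_0)$. For a sufficiently large $B_0$,
$$
V(\xi\pm\mathrm ise_k)\le\ell(\xi)+B_0|\xi-\xi_0|^2+\pi s\bar\rho_k\qquad(\xi\in\mathbb R^3,\ 0\le s\le\delta). \tag{A.1}
$$
For $|\xi-\xi_0|\le\delta$ this follows from Taylor's theorem. Elsewhere it follows from $V(\zeta)\le\log|\zeta|+\mathcal O(1)$. After enlarging $B_0$, we also have $V(\xi)\ge\ell(\xi)-B_0|\xi-\xi_0|^2$ on $E$.

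Put $B_1=cB_0+1$ and define the entire function
$$
F(\zeta)=\exp\Big(-K\big(m+\ell(\zeta)\big)-nB_1(\zeta-\xi_0)\cdot(\zeta-\xi_0)\Big)\prod_{\theta\in\Theta}\theta\cdot\zeta .
$$
It vanishes on every plane $\theta^\perp$, and the product has modulus $e^{K(m+V-g)}$. Fix $s\in(0,\delta]$ with $B_1s\le\pi\epsilon/4$. Lemma 3.2, (A.1) and $K\le cn$ give, for real $\xi$,
$$
|F(\xi)|\le e^{-n|\xi-\xi_0|^2},\qquad|F(\xi\pm\mathrm ise_k)|\le e^{\pi sn(b_k-\epsilon/2)-n|\xi-\xi_0|^2}. \tag{A.2}
$$
The lower bound on $V$ gives, with $B=cB_0+B_1$,
$$
|F(\xi)|\ge e^{-Kg(\xi)-Bn|\xi-\xi_0|^2}\qquad(\xi\in E). \tag{A.3}
$$

Let $x_j=\int_{\mathbb R^3}F(\xi)e^{2\pi\mathrm ij\cdot\xi}\,d\xi$. Shift the $k$th contour by $\pm\mathrm is$, according to the sign of $j_k$. By (A.2), for each $k$ and large $n$,
$$
|x_j|\le e^{-\pi s\epsilon n/2}\,e^{-2\pi s(|j_k|-b_kn/2)} .
$$
There are $\mathcal O((n+t)^3)$ indices with $\max_k(|j_k|-b_kn/2)\le t$. Hence the coefficients outside the frequency range of $\Pi(b)$ have total modulus $\mathcal O(n^3e^{-\pi s\epsilon n/2})$.

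Since $F$ is a Schwartz function on $\mathbb R^3$, Poisson summation gives
$$
\sum_{j\in\mathbb Z^3}x_je^{-2\pi\mathrm ij\cdot\xi}=\sum_{\nu\in\mathbb Z^3}F(\xi+\nu).
$$
For $\xi\in C$ and $\nu\ne0$ we have $|\xi+\nu-\xi_0|\ge\delta$. By (A.2), these terms sum to $\mathcal O(e^{-n\delta^2})$.

Let $X_0$ be the part of the left side that lies in $\Pi(b)$. For some $\gamma>0$ and large $n$, we conclude that $|X_0-F|\le e^{-\gamma n}$ on $C$. The assertions now follow from (A.2), (A.3), and $F=0$ on $\Sigma$. □

## Appendix B: Analysis of Evenly Distributed Directions

Here we prove Theorem 6.1. Throughout, $f$ is radial and $\rho_k$ is given by (6.1).

### B.1 Lower Bound on the Number of Small Eigenvalues

We first show that
$$
\int_Cg\to0 . \tag{B.1}
$$
On real points, $V$ differs by a constant from $V_0=\log|\xi|-1$, the spherical mean of $\log|\theta\cdot\xi|$. Fix $t\in(0,1)$. By equicontinuity, the design average of $\log\max\{|\theta\cdot\xi|,t\}$ converges to $-1+t$, uniformly for $|\xi|=1$. Hence $\max(U-V_0)\le o(1)$. Moreover, $\theta\mapsto\int_C\log|\theta\cdot\xi|\,d\xi$ is even and continuous, so $\int_C(U-V_0)\to0$. Since $g\ge0$, this proves (B.1).

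Fix a small $\epsilon>0$ and let
$$
E=\big\{\xi:\ \epsilon\le\|\xi\|_\infty\le\tfrac12-\epsilon,\ \ c\rho_k(\xi)\le a_k-5\epsilon\text{ for all }k\big\}.
$$
Apply Lemma 3.3 with $c'>c$ so close to $c$ that $(c'-c)\rho_k\le\epsilon$ on $E$. With its constants $\gamma,B$, take any $\delta>0$ such that
$$
(B+2)\delta^2<\min\{\gamma/2,\ \epsilon^2\delta/9\}. \tag{B.2}
$$
Let $C_l$ be the cubes of a mesh of width $\delta$ that lie in $E$, and let $\xi_l$ be their centers. Write $C_l^-$ for the concentric cube of side $(1-2\epsilon)\delta$. We attach three factors to each cube.

The first is the polynomial $X_l$ of Lemma 3.3 with $\xi_0=\xi_l$. Let $S_l$ be the part of $C_l^-$ where $Kg\le n\delta^2$. Then $|C_l^-\setminus S_l|\to0$ by (B.1), and $|X_l|\ge\frac12e^{-(B+1)\delta^2n}$ on $S_l$ for large $n$.

The second is a cutoff $h_l\in\Pi(\epsilon)$. Convolve the indicator of the concentric cube of side $(1-\epsilon)\delta$ with a Gaussian of covariance $(\delta/n)I$, periodize, and truncate the Fourier series. The Gaussian has mass $\mathcal O(e^{-\epsilon^2\delta n/8})$ outside $[-\epsilon\delta/2,\epsilon\delta/2]^3$, and the truncation error is at most $n^{\mathcal O(1)}e^{-\pi^2\epsilon^2\delta n/2}$. Thus, for large $n$,
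$$
\|h_l\|_\infty\le2,\qquad|h_l|\ge\tfrac12\ \text{ on }C_l^-,\qquad|h_l|\le e^{-\epsilon^2\delta n/9}\ \text{ on }C\setminus C_l .
$$

The third factor ranges over a subspace of $\Pi(b_l)$, where $b_{lk}=a_k-c\rho_k(\xi_l)-4\epsilon$. By Szegő's theorem [20], the eigenvalues of a Toeplitz matrix whose symbol is the indicator of an interval cluster at $0$ and $1$, and the proportion near $1$ tends to the length of the interval. Taking tensor products, the form $\int_{C_l^-}|Y|^2$ on $\Pi(b_l)$ has $(|C_l^-|+o(1))\dim\Pi(b_l)$ eigenvalues above $\frac12$.

The form $\int_{C_l^-\setminus S_l}|Y|^2$ has trace $o(n^3)$, and hence $o(n^3)$ eigenvalues above $\frac14$. There is therefore a subspace $\mathcal Y_l\subset\Pi(b_l)$ with
$$
\dim\mathcal Y_l\ge\Big(|C_l^-|\prod_kb_{lk}-o(1)\Big)n^3,\qquad\int_{S_l}|Y|^2\ge\tfrac14\|Y\|^2\quad(Y\in\mathcal Y_l).
$$

Consider $X=\sum_lX_lh_lY_l\in\Pi(a-\epsilon)$, with $Y_l\in\mathcal Y_l$ and $\max_l\|Y_l\|=1$. Restricting to $S_l$ for a maximizing index and using (B.2), we obtain
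$$
\|X\|\ge\tfrac18e^{-(B+1)\delta^2n}-2\delta^{-3}e^{-\epsilon^2\delta n/9}\ge e^{-\gamma n/2}.
$$
In particular, the map $(Y_l)\mapsto X$ is injective. On the other hand, $\|X\|_\Sigma\le2\delta^{-3}\sqrt Ne^{-\gamma n}$. By (2.2) and the min–max principle,
$$
\liminf_n\frac{\mathcal N(\gamma/2)}N\ge(1-2\epsilon)^3\sum_l\delta^3\prod_k\frac{b_{lk}}{a_k}.
$$
Letting first $\delta\to0$ and then $\epsilon\to0$ proves (a).

### B.2 Upper Bound on the Number of Small Eigenvalues

We need two consequences of regularity. First, a segment $I$ that is parallel to $e_k$ and misses the origin subtends the angle $\pi\int_I\rho_k$. By (R2), the number of planes crossing it is at least
$$
\beta K\int_I\rho_k-\mathcal O(M). \tag{B.3}
$$
Second, if $\theta_k\ne0$, the plane $\theta^\perp$ meets the line $y+\mathbb Re_k$ at the $k$th coordinate $-\sum_{h\ne k}\theta_hy_h/\theta_k$. For two planes, the difference of these coordinates is linear in the $y_h$, with gradient of length
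$$
|\theta/\theta_k-\theta'/\theta_k'|\ge|\theta\times\theta'|\ge n^{-\kappa}. \tag{B.4}
$$
Put $\Delta=n^{-\kappa-8}$.

Fix $\epsilon>0$ and partition $C$ into cubes $C_l$ of side $\delta$. Let $C_l^+$ be the concentric cube of side $(1+\epsilon)\delta$. Call $l$ *interior* if $C_l^+\subset C\setminus\{0\}$. Put $r_{lk}=\min_{C_l^+}\rho_k$ for interior $l$, and $r_{lk}=0$ otherwise. For an offset $u\in[0,1]^3$, define
$$
b_{lk}=(a_k-cr_{lk})_++\epsilon,\qquad\Lambda_l=C_l^+\cap\prod_k\Big(u_k+\frac{\mathbb Z}{nb_{lk}}\Big).
$$
By bounded convergence, $\sum_l\#\Lambda_l/N$ tends to $\Gamma(c)$ as $n\to\infty$, then $\delta\to0$, then $\epsilon\to0$. It suffices to show that $\mathcal N(\gamma)\le\sum_l\#\Lambda_l$ for large $n$ and a suitable offset.

For $\xi\in C_l$ and $z\in\Lambda_l$, consider the three lines
$$
(\xi_1,z_2,z_3)+\mathbb Re_1,\qquad(\xi_1,\xi_2,z_3)+\mathbb Re_2,\qquad\xi+\mathbb Re_3 . \tag{B.5}
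$$
On the line parallel to $e_k$, mark the points whose $k$th coordinate is that of a point of $\Lambda_l$. If $l$ is interior, also mark the plane crossings in $C_l^+$. Call $\xi$ *bad* if two marks on one of these lines are closer than $\Delta$.

Two grid marks are never this close. There are $\mathcal O(n^4)$ other pairs to consider, and for each of them the difference is an affine function of $(\xi,u)$ with gradient of length at least $n^{-\kappa}$. For two crossings this is (B.4). For a crossing and a grid mark, the derivative with respect to $u_k$ has modulus one. The bad pairs $(\xi,u)$ thus have volume $\mathcal O(n^{4+\kappa}\Delta)$. By Fubini's theorem, we can fix $u$ so that the bad points $\xi$ have volume $\mathcal O(n^{-4})$.

Suppose that $\mathcal N(\gamma)>\sum_l\#\Lambda_l$. Then some $X$ in the span of the corresponding eigenvectors has $\|X\|_\infty=1$ and vanishes on every $\Lambda_l$. By (4.2), $\|X\|_\Sigma\le e^{-\gamma n/5}$ for large $n$. By (4.1), the subset of $C$ where $|X|\ge\frac12$ has volume at least a constant times $n^{-3}$. It therefore contains a point $\xi$ that is not bad, say $\xi\in C_l$.

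Take $\beta$ close to one in (B.3). On the line in (B.5) parallel to $e_k$, the number of marks within distance $t\le\epsilon\delta/2$ of the base point is then at least
$$
2(a_k+\epsilon/2)nt-\mathcal O(M).
$$
Since $X\in\Pi(a+\epsilon/4)$, we can apply Lemma 4.2 along axis $k$ with $M$ replaced by $M_k$, where
$$
M_1=M\log^6n,\qquad M_2=M\log^4n,\qquad M_3=M\log^2n .
$$
The windows have length $o(1)$, and the smallness required at the marks is $e^{-\mathcal O(M_k\log n)}$.

Along the first axis, the marks are zeros of $X$ or points of $\Sigma$. Since $M_1\log n=o(n)$, we get $|X(\xi_1,z_2,z_3)|\le e^{-M_1}$ for all $z\in\Lambda_l$. These points are the grid marks along the second axis, and $M_2\log n=o(M_1)$, so $|X(\xi_1,\xi_2,z_3)|\le e^{-M_2}$. The third axis gives $|X(\xi)|\le e^{-M_3}<\frac12$ in the same way. This contradiction proves (b).

### B.3 Stability Above the Threshold

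Fix $1<\lambda<\lambda'<\lambda''<c/c^\circ$, and let $G\in\Pi(\lambda a)$ have $\|G\|_\infty=1$. By (B.4), the points of $C$ with two crossings closer than $\Delta$ on one of their three axis-parallel lines have volume $\mathcal O(n^{2+\kappa}\Delta)=o(n^{-3})$. By (4.1), we can choose $\xi\in C\setminus\{0\}$ outside this set with $|G(\xi)|\ge\frac12$.

Suppose first that $|\xi|\le\delta<\frac14$, and choose $k$ so that $|\xi_k|$ is smallest. For $0<t\le\delta$, the angle $\varphi$ between $\xi$ and $\xi+te_k$ satisfies
$$
\varphi\ge\sin\varphi\ge\frac{\sqrt{2/3}\;t}{|\xi|+t}\ge\frac t{3\delta}.
$$
For a small fixed $\delta$, (R2) gives at least $2\lambda'a_knt-\mathcal O(M)$ crossings on this segment.

Now suppose that $|\xi|>\delta$. On $C\setminus\{0\}$ we have $\max_kc\rho_k/a_k\ge c/c^\circ$, and the $\rho_k$ are even in each coordinate. As in the proof of Theorem 5.2, there is a $k$ with $c\rho_k\ge\lambda''a_k$ on an interval of fixed length, centered at $\xi$ and parallel to $e_k$, taken modulo $\mathbb Z^3$. Apply (B.3) to each of its at most two pieces, and delete one crossing to preserve separation across the identified faces. This again gives at least $2\lambda'a_knt-\mathcal O(M)$ crossings within distance $t$ of $\xi$.

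In both cases, Lemma 4.2 applies with $M$ replaced by a constant multiple of itself. Since $|G(\xi)|\ge\frac12>e^{-1}$, it yields $\|G\|_\Sigma\ge n^{-\mathcal O(M)}$. Lemma 4.1 now proves (c). □

## References

1. Jensen, T.L., Jørgensen, J.H., Hansen, P.C., Jensen, S.H.: Implementation of an optimal first-order method for strongly convex total variation regularization. BIT 52, 329–356 (2012)
2. Crowther, R.A., DeRosier, D.J., Klug, A.: The reconstruction of a three-dimensional structure from projections and its application to electron microscopy. Proc. R. Soc. Lond. A 317 (1970)
3. Logan, B.F.: The uncertainty principle in reconstructing functions from projections. Duke Math. J. 42 (1975)
4. Louis, A.K.: Nonuniqueness in inverse Radon problems: the frequency distribution of the ghosts. Math. Z. 185 (1984)
5. Maass, P.: The x-ray transform: singular value decomposition and resolution. Inverse Problems 3 (1987)
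6. Katz, M.B.: Questions of Uniqueness and Resolution in Reconstruction from Projections. Springer (1978)
7. Hajdu, L., Tijdeman, R.: Algebraic aspects of discrete tomography. J. Reine Angew. Math. 534 (2001)
8. Mersereau, R.M., Oppenheim, A.V.: Digital reconstruction of multidimensional signals from their projections. Proc. IEEE 62 (1974)
9. Edholm, P.R., Herman, G.T.: Linograms in image reconstruction from projections. IEEE Trans. Med. Imaging 6 (1987)
10. Averbuch, A., Coifman, R.R., Donoho, D.L., Israeli, M., Shkolnisky, Y.: A framework for discrete integral transformations I: the pseudopolar Fourier transform. SIAM J. Sci. Comput. 30 (2008)
11. Jørgensen, J.H., Sidky, E.Y., Pan, X.: Quantifying admissible undersampling for sparsity-exploiting iterative image reconstruction in X-ray CT. arXiv:1109.0629
12. Unnikrishnan, J., Vetterli, M.: Sampling high-dimensional bandlimited fields on low-dimensional manifolds. IEEE Trans. Inf. Theory 59 (2013)
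13. Jaye, B., Mitkovski, M.: A sufficient condition for mobile sampling in terms of surface density. arXiv:2103.06340
14. Ortega-Moreno, O.: An optimal plank theorem. Proc. Amer. Math. Soc. 149, 1225–1237 (2021)
15. Zhao, Y.: Exploring a planet, revisited. Amer. Math. Monthly 129, 678–680 (2022)
16. Glazyrin, A., Karasev, R., Polyanskii, A.: Covering by planks and avoiding zeros of polynomials. arXiv:2112.05382
17. Olevskii, A., Ulanovskii, A.: Functions with Disconnected Spectrum. American Mathematical Society (2016)
18. Dharmadhikari, S., Joag-Dev, K.: Unimodality, Convexity, and Applications. Academic Press (1988)
19. Anthony, M., Shawe-Taylor, J.: A result of Vapnik with applications. Discrete Appl. Math. 47 (1993)
20. Grenander, U., Szegő, G.: Toeplitz Forms and Their Applications. University of California Press (1958)
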